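# Sharp Identification of Interaction Modes: Exact Stability and Minimax Rates for Whitened Dual Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao and Li (2026) proved that the whitened encoders of a dual-encoder head recover the interaction modes of its target, provided the head is an exact global minimizer of the population risk. We determine what can be identified without this condition. For every target and every angle, we compute the least excess risk at which a whitened head can miss a given mode by that angle. Their theorem is the case of zero excess risk. We also show that the soft whitening penalty has no spurious second-order stationary points at any positive weight. We then determine the minimax rate, without logarithmic factors, for recovering a mode from $n$ noisy samples. Let $\kappa_U,\kappa_V$ be the ratios of dimension to smoothness of the two inputs, and let $\gamma$ be the spectral gap. The squared error of a mode of the first input has order

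$$\min\Bigl\{1,\frac{n^{-1}+n^{-8/(4+\max(\kappa_U,\kappa_V))}}{\gamma^2}\Bigr\}+n^{-2/(2+\kappa_U)}+n^{-8/(4+\kappa_U+\kappa_V)}.$$

At a fixed gap, the first encoder can therefore be identified at the regression rate of its own input if and only if $\kappa_V\le 4+3\kappa_U$.

## 1 Introduction

Contrastive models, two-tower retrieval systems and branch-trunk operator networks all score a pair of inputs through a head of the form

$$\boxed{F(u,v)\approx\langle f(u),g(v)\rangle=\sum_{k=1}^d f_k(u)g_k(v).}$$

An invertible change of coordinates in $f$ can be undone in $g$, so the scores do not determine the coordinates. The main identifiability result of Zhao and Li (2026, Theorem 2) removes this gauge freedom. If the leading singular values of $F$ are distinct, every whitened global minimizer of the population risk consists of the singular functions of $F$, called its interaction modes.

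A trained head is not such a minimizer. For a fitted head $\hat F$, Zhao and Li (Proposition 6) bound the mode error by a multiple of $(\|\hat F-F\|+r)/\Delta$, where $r$ is a moment error and $\Delta=\min_k(\sigma_k^2-\sigma_{k+1}^2)$. This bound does not tend to zero when $F$ has rank above $d$. It also charges each encoder for the errors of both, and divides every error by the smallest gap.

We answer four questions left open by these results.

- **Stability:** We find the exact relation between excess risk and mode error. The spectral tail does not enter, and only the gaps adjacent to the mode matter. (Section 2)
- **Optimization:** At any positive penalty weight, second-order stationarity under soft whitening gives exact identification. (Section 2)
- **Estimation:** Whitening with debiased moments attains the rate in the abstract. Its gap-dependent term is smaller, by a power of $n$, than any worst-case excess-risk bound can give. (Section 3)
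- **Optimality:** Every term of that rate is necessary, including a mixed term through which one input limits identification of the other encoder. (Section 3)

The closest statistical result we know is that of Chang and Hu (2026) for covariance operators of functional data. It has a gap-free term plus an eigenvalue error divided by the squared gap. A covariance kernel is symmetric, whereas our mixed term and the threshold $4+3\kappa_U$ arise from unequal inputs. Appendix A gives further comparisons and credits.

## 2 Identifiability Beyond Global Minimizers

Write $H_U=L^2(\mu_U)$ and $H_V=L^2(\mu_V)$ for probability measures $\mu_U,\mu_V$. A target $F\in L^2(\mu_U\otimes\mu_V)$ is the kernel of an operator $T:H_V\to H_U$. Its Schmidt decomposition is $F=\sum_k\sigma_k\,a_k\otimes b_k$, with $\sigma_1\ge\sigma_2\ge\cdots$ padded by zeros if necessary. The gaps and the excess risk are

$$h_j=\sigma_j-\sigma_{j+1},\qquad \gamma_k=\min(h_{k-1},h_k),\qquad \mathcal E(f,g)=\|F-\langle f,g\rangle\|^2-\sum_{k>d}\sigma_k^2,$$

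with $h_0=\infty$. Let $\Sigma_f=\mathbb E[ff^\top]$ and $\Sigma_g=\mathbb E[gg^\top]$.

**Definition 1 (Whitened head and mode angle).** A head is *whitened* if $\Sigma_g=I$ and $\Sigma_f$ is diagonal with nonincreasing entries. We then write $f_k=\hat\sigma_k\hat a_k$ and $g_k=\hat b_k$, with orthonormal systems $(\hat a_k)$, $(\hat b_k)$ and $\hat\sigma_1\ge\dots\ge\hat\sigma_d\ge0$. The *mode angle* $\vartheta_k\in[0,\pi/2]$ is given by

$$\cos\vartheta_k=\tfrac12\bigl|\langle\hat a_k,a_k\rangle+\langle\hat b_k,b_k\rangle\bigr|.$$

We assume that both spaces have dimension at least $d$. Every rank-$d$ score function then has a whitened form, given by its own Schmidt decomposition. Set $\Psi_0=\infty$ and

$$\Psi_j(\vartheta)=\tfrac12h_j^2\sin^2\bigl(2\min(\vartheta,\tfrac\pi4)\bigr)\quad(1\le j<d),\qquad \Psi_d(\vartheta)=\sigma_d^2-(\sigma_d-h_d\sin^2\vartheta)^2 .$$

**Theorem 1 (Exact modulus of identifiability).** *For every target, every whitened head and every $k\le d$,*

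$$\mathcal E\ \ge\ \min\{\Psi_{k-1}(\vartheta_k),\Psi_k(\vartheta_k)\}.\tag{1}$$

*If both spaces have dimension greater than $d$, then for every target, every $k\le d$ and every $\vartheta\in[0,\pi/2]$, some whitened head with $\vartheta_k=\vartheta$ attains equality. In addition, every whitened head satisfies*

$$\sum_{j\le d}(\hat\sigma_j-\sigma_j)^2\le\mathcal E,\qquad \gamma_k^2\min_{\varsigma=\pm1}\bigl(\|\hat a_k-\varsigma a_k\|^2+\|\hat b_k-\varsigma b_k\|^2\bigr)\le8\,\mathcal E.\tag{2}$$

*Proof idea.* Summation by parts writes $\mathcal E$ as the error in the spectrum plus one nonnegative term for each leading subspace. Missing the $k$-th mode displaces the leading subspace of dimension $k-1$ or $k$. Minimizing over the fitted spectrum gives (1). Appendix B has the details. ∎

A global minimizer has $\mathcal E=0$, so (2) gives $(f_k,g_k)=\pm(\sigma_ka_k,b_k)$ whenever $\gamma_k>0$. This contains Theorem 2 of Zhao and Li. It also shows that any training procedure with $\mathcal E\to0$ recovers every isolated mode among the first $d$, whatever the rank of $F$.

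**The order of the curvature.** For $d=2$, $\sigma_1=1$ and $\sigma_2=1-h$, a small rotation by $\vartheta$ costs about $2h^2\vartheta^2$, while $\Delta\approx2h$. The curvature of the risk can thus have order $\Delta^2$. In particular, the lower bound of order $\Delta$ in Corollary 3 of Zhao and Li cannot hold with a constant independent of the gap.

**Soft whitening.** Zhao and Li (Theorem 6) also study

$$\mathcal L_\rho(f,g)=\|F-\langle f,g\rangle\|^2+\rho\bigl(\|\Sigma_g-I\|_F^2+\|\operatorname{offdiag}\Sigma_f\|_F^2\bigr),$$

and recover the modes from global minimizers as $\rho\to\infty$. Neither the limit nor global minimality is needed.

**Theorem 2 (Second-order stationarity suffices).** *Let $\sigma_d>0$ and $\rho>0$. Suppose $\mathcal L_\rho$ has zero gradient and positive semidefinite Hessian at $(f,g)\in H_U^d\times H_V^d$. Then, after a permutation of coordinates, $(f,g)$ is whitened and $\mathcal E(f,g)=0$.*

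*Proof idea.* Plane rotations force $\Sigma_f$ to be diagonal, and the other gauge directions force $\Sigma_g$ to be a projection. Any omitted leading mode then gives a direction of negative curvature (Appendix B). ∎

## 3 Sample Complexity and When One Input Limits the Other

Theorem 1 extracts everything that the excess risk says about a mode angle. The data determine the modes more accurately than this.

**Setup and notation.** We observe $n$ independent copies of $(u,v,y)$, where $(u,v)\sim\mu_U\otimes\mu_V$, $\mathbb E[y\mid u,v]=F(u,v)$ and $\mathbb E[y^2\mid u,v]\le B^2$. The reference measures are known. Norms of operators are operator norms unless marked otherwise.

**Assumption 1 (Marginal approximation).** The target has $\sigma_d\ge\sigma_*>0$. For $\delta\in(0,1]$ there are known orthogonal projections $P_\delta$ on $H_U$ and $Q_\delta$ on $H_V$, whose ranges grow as $\delta$ decreases, such that

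$$\operatorname{rank}P_\delta\le L\delta^{-\kappa_U},\quad \operatorname{rank}Q_\delta\le L\delta^{-\kappa_V},\quad \|(I-P_\delta)T\|\le L\delta,\quad\|T(I-Q_\delta)\|\le L\delta .$$

Here $\kappa_U,\kappa_V>0$.

The main example is a *Hölder target* on $[0,1]^{m_U}\times[0,1]^{m_V}$, meaning that

$$\sup_v\|F(\cdot,v)\|_{C^{s_U}}\le1,\qquad\sup_u\|F(u,\cdot)\|_{C^{s_V}}\le1 .$$

Let $P_\delta$ project onto piecewise polynomials of degree below $\lceil s_U\rceil$ on dyadic cubes of side comparable to $\delta^{1/s_U}$, and define $Q_\delta$ likewise. Taylor's theorem gives the required bounds with $\kappa_U=m_U/s_U$ and $\kappa_V=m_V/s_V$.

Put $\kappa=\max(\kappa_U,\kappa_V)$ and

$$r_\sigma=n^{-1}+n^{-8/(4+\kappa)},\qquad r_U=n^{-2/(2+\kappa_U)}+n^{-8/(4+\kappa_U+\kappa_V)},$$

and define $r_V$ by exchanging $U$ and $V$. Implied constants may depend on $B,L,\sigma_*,d$ and the dimension and smoothness parameters. They never depend on $n$ or on the gaps.

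**Theorem 3 (Debiased whitening).** *Under Assumption 1 there is an estimator, which does not use the gaps, whose output is a whitened head with the following property. For each $k\le d$ there is a random sign $\varsigma_k$ such that*

$$\mathbb E(\hat\sigma_k-\sigma_k)^2\lesssim r_\sigma,$$

$$\mathbb E\|\hat a_k-\varsigma_ka_k\|^2\lesssim\min\Bigl\{1,\frac{r_\sigma}{\gamma_k^2}\Bigr\}+r_U,\qquad \mathbb E\|\hat b_k-\varsigma_kb_k\|^2\lesssim\min\Bigl\{1,\frac{r_\sigma}{\gamma_k^2}\Bigr\}+r_V .$$

*Proof idea.* We estimate unwhitened encoders and their moment matrices separately, using a third-order resolvent expansion around a pilot estimate. Only the moment error is divided by the gap. Each frequency band of an encoder is debiased at its own resolution, with a coarser correction for higher bands. Appendix C gives the construction. ∎

For the converse, let $\mathcal C_\gamma$ consist of the Hölder targets with $\sigma_d\ge\sigma_*$ and $\min_{j\le d}h_j\ge\gamma$, observed under uniform measures with independent standard Gaussian noise.

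**Theorem 4 (The rates are minimax).** *For all $d,m_U,m_V\ge1$ and $s_U,s_V>0$ there is $c_*>0$ such that, for $\sigma_*,\gamma\in(0,c_*]$, $k\le d$ and $n\ge1$,*

$$\inf_{\hat a}\sup_{\mathcal C_\gamma}\mathbb E\min_{\varsigma=\pm1}\|\hat a-\varsigma a_k\|^2\asymp\min\Bigl\{1,\frac{r_\sigma}{\gamma^2}\Bigr\}+r_U,\qquad\inf_{\hat\sigma}\sup_{\mathcal C_\gamma}\mathbb E(\hat\sigma-\sigma_k)^2\asymp r_\sigma .$$

*The infima run over all estimators. The same holds for $b_k$, with $r_V$ in place of $r_U$.*

*Proof idea.* For the mixed term, add to the target a weak component $\lambda(a_k+\phi)\otimes\psi$, where $\psi$ oscillates with random signs. This tilts the $k$-th mode by about $\lambda^2\phi$, whatever the signs are. At leading order, information about $\phi$ comes only from pairs of samples with nearby values of $v$. Appendix D quantifies this. ∎

**When one input limits the other.** At a fixed gap the rate for $a_k$ is $r_U$. It equals the usual rate $n^{-2/(2+\kappa_U)}$ for regression on $u$ alone exactly when $\kappa_V\le4+3\kappa_U$. Beyond this threshold the mixed term dominates.

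**The gap law.** The gap contributes error of order $1/(\gamma\sqrt n)$ exactly when $\kappa\le4$. For $\kappa>4$, individual modes can be recovered consistently over $\mathcal C_\gamma$ if and only if $\gamma\,n^{4/(4+\kappa)}\to\infty$.

**Comparison with bounds through the risk.** Apply (2) and Theorem 4 to the rougher input on $\mathcal C_{c_*}\subset\mathcal C_\gamma$. This shows that every fitted head has worst-case expected excess risk $\gtrsim n^{-2/(2+\kappa)}$. Inserting a worst-case risk bound into (2) can therefore give nothing better than $n^{-2/(2+\kappa)}/\gamma^2$. The table compares squared errors for $a_k$, before truncation at 1.

| $(\kappa_U,\kappa_V)$ | Limit of the risk-based bound | Minimax rate |
|---|---|---|
| $(1,1)$ | $n^{-2/3}/\gamma^2$ | $n^{-1}/\gamma^2+n^{-2/3}$ |
| $(1,6)$ | $n^{-1/4}/\gamma^2$ | $n^{-4/5}/\gamma^2+n^{-2/3}$ |
| $(1,15)$ | $n^{-2/17}/\gamma^2$ | $n^{-8/19}/\gamma^2+n^{-2/5}$ |

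**Scope.** Theorem 2 concerns the population objective in function space. Theorem 3 uses the reference measures and the constants $B,\sigma_*,\kappa_U,\kappa_V$, and it keeps $d$ and $\sigma_*$ fixed. We make no claim that empirical risk minimization attains its rates. Theorem 11 of Zhao and Li treats the complementary case, in which the encoders are exact and only their moments are sampled.

## 4 Conclusion

We have replaced identification at an exact minimizer by sharp quantitative statements. (i) The least excess risk compatible with a given mode angle has a closed form. (ii) Soft whitening identifies isolated modes at every second-order stationary point. (iii) Debiased whitening confines the effect of the gap to a moment error, which is much smaller than the prediction error. (iv) The resulting rates are minimax, with transitions at $\kappa=4$ and $\kappa_V=4+3\kappa_U$.

## Appendix A. Positioning Against Prior Work

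**Stability and optimization.** The framework, the whitening constraints and the penalty are those of Zhao and Li. The proof of Theorem 1 combines the summation-by-parts proof of von Neumann's trace inequality with the curvature lemma of Vu and Lei (2013). The form of $\Psi_j$ for $j<d$ resembles the $\sin2\theta$ theorem of Davis and Kahan (1970). Our contribution is the exact value in terms of excess risk, for targets of any rank.

The unpenalized landscape goes back to Baldi and Hornik (1989). Bao et al. (2020) and Ryu et al. (2024) recover individual components with other objectives. Theorem 2 uses Jacobi rotations to reduce the whitening penalty to the classical argument.

**Spectral estimation.** Hall et al. (2006) showed that covariance eigenfunctions can be estimated at a one-variable rate. Bourarach et al. (2026) and Yan and Yao (2026) give minimax results involving eigengaps, the latter for growing indices, which we do not treat. Chang and Hu (2026) correct eigenvalue estimates for the energy outside the fitted space. They obtain a minimax squared projector risk $1\wedge(b_\beta+q_\beta/\delta^2)$, where $\delta$ is the gap and $q_\beta$ is the eigenvalue rate. We therefore do not claim the split into a gap-free term and a gap term.

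These works concern symmetric kernels, and when $\kappa_U=\kappa_V$ our mixed term is negligible. Cai and Zhang (2018) obtain different left and right rates for unstructured low-rank matrices. A product of the two dimensions already appears in their rates, but there is no smoothness or approximation bias. To our knowledge, the exponent $8/(4+\kappa_U+\kappa_V)$ for singular functions and the threshold $4+3\kappa_U$ are new.

**Debiasing.** The transition at $\kappa=4$ is the one Bickel and Ritov (1988) found for quadratic functionals. Cubic corrections appear in Kerkyacharian and Picard (1996), and frequency-dependent truncation in Robins et al. (2008). We borrow the Taylor expansion with independent folds from Koltchinskii and Li (2023). Their rate is stated for effective dimension $O(n)$, whereas for $\kappa>4$ we use dimension $n^{2\kappa/(4+\kappa)}\gg n$. Our comparison of two mixtures follows the approach of Robins et al. (2009) and Kennedy et al. (2024).

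## Appendix B. Proofs for Section 2

On $H=H_U\oplus H_V$ define the self-adjoint operator $A(x_U,x_V)=(Tx_V,T^*x_U)$. Its positive eigenvalues are the positive $\sigma_k$, and $w_k=(a_k,b_k)/\sqrt2$ satisfies $Aw_k=\sigma_kw_k$. Let $W_j$ be the projection onto the span of $w_1,\dots,w_j$.

**Proof of Theorem 1 (Exact modulus of identifiability).** Define $\hat w_k$ and $\hat W_j$ in the same way from the head. Then $\cos\vartheta_k=|\langle\hat w_k,w_k\rangle|$. Put

$$t_k=\langle\hat a_k,T\hat b_k\rangle=\langle\hat w_k,A\hat w_k\rangle,\qquad e_j=\operatorname{tr}\bigl(W_j(I-\hat W_j)\bigr)=\operatorname{tr}\bigl((I-W_j)\hat W_j\bigr),$$

with $e_0=0$. Let $x_j=\hat\sigma_j-\hat\sigma_{j+1}\ge0$, where $\hat\sigma_{d+1}=0$.

*Step 1: an identity.* Expanding the square and summing by parts gives

$$\mathcal E-\sum_{j\le d}(\hat\sigma_j-\sigma_j)^2=2\sum_{j\le d}\hat\sigma_j(\sigma_j-t_j)=2\sum_{j\le d}x_j\sum_{i\le j}(\sigma_i-t_i).\tag{3}$$

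*Step 2: leading subspaces.* We have $A\preceq\sum_{i\le j}\sigma_iw_iw_i^*+\sigma_{j+1}(I-W_j)$. Taking the trace against $\hat W_j$ yields

$$\sum_{i\le j}(\sigma_i-t_i)\ge\sum_{i\le j}\sigma_i\bigl(1-\|\hat W_jw_i\|^2\bigr)-\sigma_{j+1}e_j\ge h_je_j\ge0 .$$

This proves the first bound in (2).

*Step 3: one mode.* Since $\hat w_k\hat w_k^*\preceq I-\hat W_{k-1}$ and $\hat w_k\hat w_k^*\preceq\hat W_k$,

$$\sin^2\vartheta_k=\|W_{k-1}\hat w_k\|^2+\|(I-W_k)\hat w_k\|^2\le e_{k-1}+e_k .$$

Choose $j\in\{k-1,k\}$ with $j\ge1$ to minimize $x_jh_j$. Then

$$\mathcal E\ge\sum_{i\le d}(\hat\sigma_i-\sigma_i)^2+2x_jh_j\sin^2\vartheta_k .$$

If $j<d$, the terms $i=j,j+1$ sum to at least $\frac12(x_j-h_j)^2$, so

$$\mathcal E\ge\tfrac12\bigl(x_j^2-2x_jh_j\cos2\vartheta_k+h_j^2\bigr).\tag{4}$$

Over $x_j\ge0$, the minimum is $\Psi_j(\vartheta_k)$, attained at $x_j=h_j(\cos2\vartheta_k)_+$. If $j=d$, then

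$$\mathcal E\ge(\hat\sigma_d-\sigma_d)^2+2\hat\sigma_dh_d\sin^2\vartheta_k.\tag{5}$$

The minimum is $\Psi_d(\vartheta_k)$, attained at $\hat\sigma_d=\sigma_d-h_d\sin^2\vartheta_k$. This proves (1).

For $1\le j\le d$ we have $\Psi_j(\vartheta)\ge\frac12h_j^2\sin^2\vartheta$. The minimum over signs in (2) equals $4(1-\cos\vartheta_k)\le4\sin^2\vartheta_k$. The second bound in (2) follows.

*Step 4: equality.* Let $j\in\{k-1,k\}$ attain the minimum in (1) at the angle $\vartheta$. Start from the truncated Schmidt series, and rotate both $(a_j,a_{j+1})$ and $(b_j,b_{j+1})$ by $\vartheta$.

If $j<d$, give the rotated modes the strengths $\frac12(\sigma_j+\sigma_{j+1}\pm h_j(\cos2\vartheta)_+)$. If $j=d$, keep only the first rotated mode, with strength $\sigma_d-h_d\sin^2\vartheta$. The strengths remain ordered, and $\vartheta_k=\vartheta$.

We have $t_j=\sigma_j-h_j\sin^2\vartheta$ and, if $j<d$, $t_{j+1}=\sigma_{j+1}+h_j\sin^2\vartheta$. Substitution in (3) gives equality in (4) or (5), at the minimizing strengths. ∎

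**Proof of Theorem 2 (Second-order stationarity suffices).** Along any smooth curve through $(f,g)$, the objective has zero first derivative and nonnegative second derivative.

*Step 1.* Rotate coordinates $i,j$ of both encoders by an angle $t$. The risk and $\|\Sigma_g-I\|_F$ do not change. The entry $(\Sigma_f)_{ij}$ becomes $C\cos(2t-t_0)$ for some $C,t_0$. The sum of squares of the off-diagonal entries other than $(i,j)$ and $(j,i)$ is constant. Hence the objective is a constant plus $2\rho C^2\cos^2(2t-t_0)$. Every critical point at which this term is nonzero has negative second derivative. Thus $\Sigma_f$ is diagonal.

*Step 2.* Along $(e^{tX}f,e^{-tX^\top}g)$ the risk is constant, and the off-diagonal penalty has zero derivative by Step 1. The remaining derivative is $-4\rho\operatorname{tr}(X(\Sigma_g^2-\Sigma_g))$. It vanishes for all $X$, so $\Sigma_g$ is an orthogonal projection.

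It follows that $(\Sigma_g-I)g=0$ almost everywhere, so the whole penalty has zero gradient. The risk is therefore stationary. This means that the residual operator $N=T-\sum_kf_kg_k^*$ satisfies $Ng_k=0$ and $N^*f_k=0$ for all $k$.

*Step 3.* If $N=0$, then $\sigma_d>0$ forces $\Sigma_g$ to be invertible. Thus $\Sigma_g=I$ and $\mathcal E=0$.

Otherwise let $(\sigma,a,b)$ be a top singular triple of $N$. Then $a\perp f_k$ and $b\perp g_k$ for all $k$. For a unit vector $x\in\mathbb R^d$ and scalars $\alpha,\beta$, the coefficient of $t^2$ in $\mathcal L_\rho(f+t\alpha xa,\ g+t\beta xb)$ is

$$\alpha^2x^\top\Sigma_gx+\beta^2x^\top\Sigma_fx-2\alpha\beta\sigma+2\rho\beta^2x^\top(\Sigma_g-I)x .$$

This is nonnegative for all $\alpha,\beta$, and its last term is nonpositive. Hence $(x^\top\Sigma_gx)(x^\top\Sigma_fx)\ge\sigma^2>0$ for every unit $x$. This gives $\Sigma_g=I$ and $\Sigma_f\succeq\sigma^2I$.

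The head and $N$ have orthogonal ranges, and so do their adjoints. The head therefore carries the $d$ largest singular values of $T$, and $\mathcal E=0$. ∎

## Appendix C. Proofs for Section 3: The Upper Bound

Keep $A$ and $W_j$ from Appendix B, and complexify $H$ when taking resolvents. Let $\Pi_\delta=P_\delta\oplus Q_\delta$ and $\Pi_\delta^\perp=I-\Pi_\delta$. The assumptions give

$$\operatorname{rank}\Pi_\delta\le2L\delta^{-\kappa},\qquad\|\Pi_\delta^\perp A\|\le L\delta,\qquad\sum_k\sigma_k^2\le B^2 .$$

Set $\epsilon=n^{-1/(4+\kappa)}$, so that $\epsilon^{-\kappa}=n\epsilon^4\le n$.

### C.1 The estimator

Take four disjoint folds, numbered $0$ to $3$, of size $n'=\lfloor n/4\rfloor$.

**Pilot.** Let $\varphi_U,\varphi_V$ be vectors of orthonormal basis functions for the ranges of $P_\epsilon,Q_\epsilon$, and put $X=y\,\varphi_U(u)\varphi_V(v)^\top$. Let $T_0=P_\epsilon T_0Q_\epsilon$ have as its matrix the average of $X\mathbf 1\{\|X\|\le n\epsilon^2\}$ over fold 0. Form $A_0$ from $T_0$ as $A$ is formed from $T$. Write

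$$E=A-A_0,\qquad R_0=(z-A_0)^{-1},\qquad R=(z-A)^{-1}.$$

**Contour.** Choose $\tau\in[\sigma_*/2,3\sigma_*/4]$ as far as possible from the spectrum of $A_0$. Let $\Gamma$ be the positively oriented circle with diameter $[\tau,B+2]$, and write $\mathcal I[\,\cdot\,]=\frac1{2\pi i}\oint_\Gamma(\cdot)\,dz$. Let $J:\mathbb R^\ell\to H$ be an isometry onto the span of the eigenvectors of $A_0$ with eigenvalues above $\tau$.

**Debiased resolvent.** Put $\bar\Pi=\Pi_{n^{-1/2}}$. For $\nu=1,2,3$ define $\hat A_\nu=\bar\Pi\hat A_\nu\bar\Pi$ by

$$\langle x,\hat A_\nu x'\rangle=\frac1{n'}\sum_{i\in\text{fold }\nu}y_i\bigl[x_U(u_i)x_V'(v_i)+x_U'(u_i)x_V(v_i)\bigr]$$

for real $x,x'$ in the range of $\bar\Pi$. Let $\hat E_\nu=\hat A_\nu-A_0$. For $\delta\in[\epsilon^2,\epsilon]$ put $\delta'=\sqrt{\delta\epsilon}$ and

$$\hat R_\delta=R_0+R_0\hat E_1R_0+R_0\hat E_1R_0\Pi_\delta\hat E_2R_0+R_0\hat E_1R_0\Pi_{\delta'}\hat E_2R_0\Pi_{\delta'}\hat E_3R_0 .$$

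The integrals below are real, by symmetry under complex conjugation.

**Moments.** Let $\hat S$ be the symmetric part of $\mathcal I[zJ^*\hat R_{\epsilon^2}J]$. Let $\hat G$ be the symmetric part of $\mathcal I[J^*\hat R_{\epsilon^2}J]$, with its eigenvalues clipped to $[1/2,1]$.

**Encoders.** Put

$$\delta_0=n^{-2/(4+\kappa_U+\kappa)},\qquad\eta_*=n^{-1/(2+\kappa_U)},\qquad\chi=\tfrac12(1+\kappa_U/\kappa).$$

Then $\epsilon^2\le\delta_0\le\epsilon$ and $n^{-1/2}\le\eta_*\le\delta_0$. Let $j_*$ be the least $j\ge0$ with $2^{-j}\delta_0\le\eta_*$. For $0\le j\le j_*$ set

$$\eta_j=\max(2^{-j}\delta_0,\eta_*),\qquad\delta_j=\min(2^{\chi j}\delta_0,\epsilon).$$

Let $D_0=P_{\eta_0}$ and $D_j=P_{\eta_j}-P_{\eta_{j-1}}$ for $j\ge1$, each extended by zero on $H_V$. Define

$$\hat Y_U=\sum_{j=0}^{j_*}\mathcal I[D_j\hat R_{\delta_j}J]:\ \mathbb R^\ell\to H_U .$$

Define $\hat Y_V$ symmetrically, with the same $J$.

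**Whitening.** Let $\hat c_1,\dots,\hat c_d$ be orthonormal eigenvectors of $\hat M=\hat G^{-1/2}\hat S\hat G^{-1/2}$ for its $d$ largest eigenvalues, in decreasing order. Let $\hat\sigma_k$ be these eigenvalues clipped to $[0,B]$, and set

$$\hat a_k=\operatorname{pol}(\hat Y_U)\hat c_k,\qquad\hat b_k=\operatorname{pol}(\hat Y_V)\hat c_k .$$

Here $\operatorname{pol}(Y)$ is an isometry with $Y=\operatorname{pol}(Y)(Y^*Y)^{1/2}$. If any step is undefined, output a fixed whitened head with zero strengths.

The output is always whitened, and all losses in Theorem 3 are bounded. We may therefore assume that $n$ exceeds a constant.

### C.2 Two lemmas

**Lemma 1 (Pilot).** *With probability at least $1-1/n$, all of the following hold:*

1. *$\|E\|\lesssim\epsilon$, and $\|R_0\|+\|R\|\lesssim1$ on $\Gamma$;*
2. *$d\le\ell\lesssim1$ and $\mathcal I[R]=W_\ell$;*
3. *$G=J^*W_\ell J$ has spectrum in $[1/2,1]$.*

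*Proof.* The dimensions $p,q$ of $X$ are at most $Ln\epsilon^4$. Independence of $u$ and $v$ gives, for unit vectors $x,x'$,

$$\mathbb E\|X\|^2\le B^2pq,\quad\mathbb E(x^\top Xx')^2\le B^2,\quad\|\mathbb EXX^\top\|\le B^2q,\quad\|\mathbb EX^\top X\|\le B^2p .$$

By Markov's inequality, truncation occurs with probability $O(\epsilon^4)$. By Cauchy–Schwarz, it changes the mean by $O(\epsilon^2)$ in operator norm.

We use the matrix Bernstein inequality (Tropp, 2015, Corollary 6.2.1). Suppose a random $p\times q$ matrix has norm at most $K$ and both its second-moment matrices have norm at most $m_2$. Then the average of $n'$ independent copies deviates from its mean by at least $t$ with probability at most

$$(p+q)\exp\Bigl(-\frac{n't^2/2}{m_2+2Kt/3}\Bigr).$$

With $t=\epsilon$, $K=n\epsilon^2$ and $m_2\lesssim n\epsilon^4$, this is at most $2Ln\,e^{-c/\epsilon}\le1/n$. Since $\|T-P_\epsilon TQ_\epsilon\|\le2L\epsilon$, we obtain $\|E\|\lesssim\epsilon$.

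At most $16B^2/\sigma_*^2$ eigenvalues of $A$ exceed $\sigma_*/4$. By Weyl's inequality, at most that many eigenvalues of $A_0$ exceed $\sigma_*/3$. Hence the distance from $\tau$ to the spectrum of $A_0$ is bounded below by a positive constant. The same is true of $B+2$.

For large $n$, it follows that $\Gamma$ stays a constant distance from both spectra and encloses $\ell\lesssim1$ eigenvalues of each operator. Since $\sigma_d>\tau$, we have $\ell\ge d$. Finally, $\|W_\ell-JJ^*\|=\|\mathcal I[R_0ER]\|\lesssim\epsilon$, which gives the claim about $G$. ∎

From now on we condition on fold 0 and assume this event.

**Lemma 2 (Error of the debiased resolvent).** *Let $z\in\Gamma$ and $\delta\in[\epsilon^2,\epsilon]$. Let $D$ be an orthogonal projection of rank $p$, determined by fold 0, whose range lies in that of $\bar\Pi$. Then*

$$\mathbb E\|D(\hat R_\delta-R)J\|_{HS}^2\lesssim p\Bigl(\frac1n+\frac{\delta^{-\kappa}}{n^2}\Bigr)+\delta^4 .$$

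*If $D\Pi_\eta=0$ for some $\eta\le\epsilon$, the term $\delta^4$ can be replaced by $\delta^2\eta^2$.*

*Proof.* Because $A_0=\Pi_\epsilon A_0\Pi_\epsilon$, for every $t\le\epsilon$ we have

$$R_0\Pi_t=\Pi_tR_0,\qquad\|E\Pi_t^\perp\|=\|\Pi_t^\perp E\|=\|\Pi_t^\perp A\|\le Lt.\tag{6}$$

Let $Z_\nu=\hat A_\nu-\bar\Pi A\bar\Pi$. These operators are independent and centered. Since $\epsilon^2\ge n^{-1/2}$, the ranges of $D,J,\Pi_\delta,\Pi_{\delta'}$ all lie in that of $\bar\Pi$. By (6), we may therefore replace each $\hat E_\nu$ by $E+Z_\nu$ inside $D\hat R_\delta J$. Expand the resulting products.

*Terms without noise.* The resolvent identity gives $R=\sum_{j=0}^3R_0(ER_0)^j+(R_0E)^4R$. Hence the noise-free part of $D(R-\hat R_\delta)J$ is $D\mathcal BJ$, where

$$\mathcal B=R_0E\Bigl[R_0\Pi_\delta^\perp ER_0+R_0\Pi_{\delta'}^\perp ER_0ER_0+R_0\Pi_{\delta'}ER_0\Pi_{\delta'}^\perp ER_0+(R_0E)^3R\Bigr].$$

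By (6), $ER_0\Pi_t^\perp E=(E\Pi_t^\perp)R_0(\Pi_t^\perp E)$ has norm $O(t^2)$. Using $\epsilon^2\le\delta$, we get

$$\|\mathcal B\|\lesssim\delta^2+\epsilon\delta'^2+\epsilon^4\lesssim\delta^2 .$$

If $D\Pi_\eta=0$, then $\|DR_0E\|=\|DR_0\Pi_\eta^\perp E\|\lesssim\eta$. The bracket has norm $\lesssim\delta+\delta'\epsilon+\epsilon^3\lesssim\delta$, so $\|D\mathcal B\|\lesssim\eta\delta$. Since $\ell\lesssim1$, the same bounds hold for $\|D\mathcal BJ\|_{HS}$.

*Terms with noise.* Independence of $u$ and $v$ gives

$$\mathbb E|\langle x,Z_\nu x'\rangle|^2\le\frac{B^2}{n'}\bigl(\|x_U\|\|x_V'\|+\|x_U'\|\|x_V\|\bigr)^2\le\frac{B^2}{n'}\|x\|^2\|x'\|^2 .$$

Summing over orthonormal bases shows that, for fixed operators $X,X'$,

$$\mathbb E\|XZ_\nu X'\|_{HS}^2\le\frac{B^2}{n'}\|X\|_{HS}^2\|X'\|_{HS}^2.\tag{7}$$

Each of the eleven noisy terms has the form $X_0Z_{\nu_1}X_1\cdots Z_{\nu_j}X_j$, with $1\le j\le3$, distinct folds and fixed $X_i$. The first factor contains $D$, so $\|X_0\|_{HS}^2\lesssim p$. The last contains $J$, so $\|X_j\|_{HS}^2\lesssim1$. Each intermediate factor contains $\Pi_\delta$ if it comes from the quadratic term, and $\Pi_{\delta'}$ if it comes from the cubic term.

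Applying (7) one fold at a time bounds the total by a constant times

$$p\Bigl(\frac1n+\frac{\delta^{-\kappa}+\delta'^{-\kappa}}{n^2}+\frac{\delta'^{-2\kappa}}{n^3}\Bigr).$$

The lemma follows because $\delta'\ge\delta$ and $\delta'^{-2\kappa}=\delta^{-\kappa}\epsilon^{-\kappa}\le n\delta^{-\kappa}$. ∎

### C.3 Proof of Theorem 3 (Debiased whitening)

*Step 1: population quantities.* Put $Y=W_\ell J=\mathcal I[RJ]$, with components $Y_U,Y_V$. Put $S=J^*AW_\ell J=\mathcal I[zJ^*RJ]$.

Since $Y^*Y=G$, the map $O=YG^{-1/2}$ is an isometry onto the range of $W_\ell$. Thus $M=G^{-1/2}SG^{-1/2}=O^*AO$ has eigenvalues $\sigma_1,\dots,\sigma_\ell$, with unit eigenvectors $c_k=O^*w_k$.

Every vector in the range of $W_\ell$ has half of its squared norm in each component. Hence $Y_U^*Y_U=Y_V^*Y_V=G/2$, and

$$\operatorname{pol}(Y_U)c_k=\sqrt2\,Y_UG^{-1/2}c_k=a_k,\qquad\operatorname{pol}(Y_V)c_k=b_k .$$

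*Step 2: moments.* Apply Lemma 2 with $D=JJ^*$ and $\delta=\epsilon^2$. In this case $\delta^{-\kappa}/n^2=\delta^4=n^{-8/(4+\kappa)}$. The contour has bounded length, and neither symmetrization nor clipping increases the Frobenius error. Therefore

$$\mathbb E\bigl(\|\hat G-G\|^2+\|\hat S-S\|^2\bigr)\lesssim r_\sigma .$$

The inverse square root is Lipschitz on symmetric matrices with spectrum in $[1/2,1]$, so $\mathbb E\|\hat M-M\|^2\lesssim r_\sigma$. Weyl's inequality gives the bound for $\hat\sigma_k$.

Yu, Wang and Samworth (2015) show that the $k$-th unit eigenvectors of symmetric matrices $M,\hat M$ differ, up to sign, by at most $2^{3/2}\|\hat M-M\|$ divided by the smaller adjacent eigenvalue gap of $M$. That gap is at least $\gamma_k$. So for a suitable sign $\varsigma_k$,

$$\mathbb E\|\hat c_k-\varsigma_kc_k\|^2\lesssim\min\{1,r_\sigma/\gamma_k^2\}.\tag{8}$$

*Step 3: encoders.* The rank of $D_j$ is at most $L(2^j/\delta_0)^{\kappa_U}$. For $j\ge1$ we have $D_j\Pi_{\eta_{j-1}}=0$ and $\eta_{j-1}=2^{1-j}\delta_0\le\epsilon$. Also $\delta_j^{-\kappa}\le n+(2^{\chi j}\delta_0)^{-\kappa}$ and $\delta_0^{-\kappa_U-\kappa}/n^2=\delta_0^4$.

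Use the first bound of Lemma 2 for $j=0$ and the second for $j\ge1$. The $D_j$ have orthogonal ranges and sum to $P_{\eta_*}$, so

$$\mathbb E\|\hat Y_U-P_{\eta_*}Y_U\|_{HS}^2\lesssim\sum_{j=0}^{j_*}\Bigl[\frac{(2^j/\delta_0)^{\kappa_U}}n+\delta_0^4\,2^{-(\chi\kappa-\kappa_U)j}+\delta_0^4\,4^{-(1-\chi)j}\Bigr].$$

The first terms sum to $O(\eta_*^{-\kappa_U}/n)=O(\eta_*^2)$. For the others there are two cases.

- If $\kappa>\kappa_U$, then $\chi\kappa>\kappa_U$ and $\chi<1$. Both geometric series converge, and $\delta_0^4=n^{-8/(4+\kappa_U+\kappa_V)}$.
- If $\kappa=\kappa_U$, then $j_*=0$ and $\delta_0^4=\eta_*^4\le\eta_*^2$.

For $k\le\ell$ we also have $\|\Pi_{\eta_*}^\perp w_k\|=\|\Pi_{\eta_*}^\perp Aw_k\|/\sigma_k\le L\eta_*/\tau$. Altogether,

$$\mathbb E\|\hat Y_U-Y_U\|^2\lesssim r_U.\tag{9}$$

*Step 4: whitening.* The singular values of $Y_U$ lie in $[1/2,1]$. The map $X\mapsto X(X^*X)^{-1/2}$ is therefore Lipschitz, with an absolute constant, within distance $1/4$ of $Y_U$. Outside that neighborhood, we use that any two isometries differ by at most 2. Hence in all cases

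$$\|\hat a_k-\varsigma_ka_k\|\lesssim\|\hat Y_U-Y_U\|+\|\hat c_k-\varsigma_kc_k\|.$$

Now apply (8) and (9). The same argument, with the same sign, treats $\hat b_k$. The complement of the event in Lemma 1 adds $O(1/n)$ to each risk, which is absorbed. ∎

## Appendix D. Proofs for Section 3: The Lower Bound

Theorem 3, with $B^2=2$, gives the upper bounds in Theorem 4. For the lower bounds we measure modes in the pseudometric $\min_\varsigma\|a-\varsigma a'\|$.

### D.1 Two lemmas

**Lemma 3 (Assouad's reduction).** *Let $\mathbb P_\omega$, $\omega\in\{\pm1\}^p$, be finite mixtures of data laws from the class. Suppose that parameter values occurring in $\mathbb P_\omega$ and $\mathbb P_{\omega'}$ are at squared distance at least $\zeta^2\operatorname{Ham}(\omega,\omega')/p$. Suppose also that the total variation distance is at most $1/2$ whenever $\operatorname{Ham}(\omega,\omega')=1$. Then the minimax squared error is at least $\zeta^2/16$.*

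*Proof.* Given an estimate, let $\hat\omega$ index the nearest parameter value. By the triangle inequality, the squared error is at least $\zeta^2\operatorname{Ham}(\hat\omega,\omega)/(4p)$. Under a uniform prior on $\omega$, the total variation bound makes each coordinate of $\hat\omega$ wrong with probability at least $1/4$. See Tsybakov (2009, Theorem 2.12). ∎

**Lemma 4 (Hidden signs).** *Let $x,x'\in H_U$ have disjoint supports. Let $\psi_1,\dots,\psi_q\in H_V$ have disjoint supports and $\|\psi_j\|^2=1/q$, and put $\psi_\xi=\sum_j\xi_j\psi_j$. Let $\mathbb P_\pm$ be the law of $n$ samples with standard Gaussian noise from the target $F_0+(x\pm x')\otimes\psi_\xi$, averaged over uniform $\xi\in\{\pm1\}^q$. Then*

$$\operatorname{TV}(\mathbb P_+,\mathbb P_-)^2\le\frac{2n^2\|x\|^2\|x'\|^2}q .$$

*Proof.* We bound $\mathsf H^2=\int(\sqrt{d\mathbb P_+}-\sqrt{d\mathbb P_-})^2$, which dominates $\operatorname{TV}^2$. Condition on the inputs and subtract $F_0$ from the responses. Group the responses by the support of the $\psi_j$ that contains $v_i$. The groups are independent, and responses in no group have the same law under both signs.

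In group $j$, the vectors $\mathbf m=(x(u_i)\psi_j(v_i))_i$ and $\mathbf m'=(x'(u_i)\psi_j(v_i))_i$ have disjoint supports. Relative to the standard Gaussian law, the response vector $\mathbf y$ has density

$$e^{-(|\mathbf m|^2+|\mathbf m'|^2)/2}\cosh(\mathbf m\cdot\mathbf y\pm\mathbf m'\cdot\mathbf y)=\pi(\mathbf y)\bigl[1\pm\tanh(\mathbf m\cdot\mathbf y)\tanh(\mathbf m'\cdot\mathbf y)\bigr].$$

Here $\pi(\mathbf y)=e^{-(|\mathbf m|^2+|\mathbf m'|^2)/2}\cosh(\mathbf m\cdot\mathbf y)\cosh(\mathbf m'\cdot\mathbf y)$ is a probability density. Under it, $\mathbf m\cdot\mathbf y$ and $\mathbf m'\cdot\mathbf y$ are independent and symmetric.

Reweighting $\pi$ by $1+\tanh(\mathbf m\cdot\mathbf y)$ gives $\mathbf m\cdot\mathbf y$ the law $N(|\mathbf m|^2,|\mathbf m|^2)$. Since $\tanh$ is odd and 1-Lipschitz, for standard normal $Z$ we obtain

$$\mathbb E_\pi\tanh^2(\mathbf m\cdot\mathbf y)=\mathbb E\tanh(|\mathbf m|^2+|\mathbf m|Z)\le|\mathbf m|^2 .$$

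The same holds for $\mathbf m'$. Because $(\sqrt{1+t}-\sqrt{1-t})^2\le2t^2$ on $[-1,1]$, the group has squared Hellinger distance at most $2|\mathbf m|^2|\mathbf m'|^2$.

Squared Hellinger distance is subadditive over independent groups. When we average over the inputs, terms using the same sample twice vanish because $xx'=0$. Thus $\mathbb E|\mathbf m|^2|\mathbf m'|^2=n(n-1)\|x\|^2\|x'\|^2/q^2$. Summing over the $q$ groups proves the lemma. ∎

For two fixed targets $F,F'$ we use Pinsker's inequality instead, which gives $\operatorname{TV}^2\le n\|F-F'\|^2/4$.

### D.2 Proof of Theorem 4 (The rates are minimax)

**The base target.** Fix smooth unit functions $\alpha_1,\dots,\alpha_{d+1}$ with disjoint supports in $(0,\frac12)^{m_U}$. Choose them so that $\alpha_k=(\alpha'+\alpha'')/\sqrt2$ for smooth unit functions $\alpha',\alpha''$ with disjoint supports. Choose $\beta_1,\dots,\beta_{d+1}$ likewise in $(0,\frac12)^{m_V}$. Set

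$$F_0=\sum_{j=1}^{d+1}t_j\,\alpha_j\otimes\beta_j,\qquad t_j=(d+2-j)c_0\ \ (j\ne k+1),\qquad t_{k+1}=t_k-2\gamma .$$

Take $c_*=c_0/2$, with $c_0$ so small that both Hölder norms of $F_0$ are at most $1/2$ for all $\gamma\le c_*$. Among the gaps $h_1,\dots,h_{d+1}$ of $F_0$, the gap $h_k$ equals $2\gamma$ and the others are at least $c_0$.

**The perturbations.** Given $\delta\in(0,1]$, divide $[\frac12,1]^{m_U}$ into $p=\lceil\delta^{-1/s_U}\rceil^{m_U}\ge\delta^{-\kappa_U}$ congruent cubes. Place in each a rescaled copy $\phi_i$ of a fixed smooth bump, with $\|\phi_i\|^2=1/p$. For any signs $\omega$, the function $\phi_\omega=\sum_i\omega_i\phi_i$ has unit norm, supremum $O(1)$ and $C^{s_U}$ norm $O(1/\delta)$. Construct $\psi_\xi$ in the same way from $q\ge\delta^{-\kappa_V}$ bumps in $v$.

Put $\lambda=c\delta$ for a small constant $c$. Each perturbation below has Hölder norms $O(c)$ and operator norm at most $2c\le c_0/4$. For small $c$, the perturbed target is therefore a Hölder target. By Weyl's inequality it has $\sigma_d\ge c_*$ and $h_j\ge c_*$ for $j\le d+1$, $j\ne k$. Only $h_k\ge\gamma$ remains to be checked.

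In Steps 1, 2 and 5 the $k$-th singular value does not decrease and the next is unchanged, so $h_k\ge2\gamma$. We also take $c$ small enough that every total variation distance below is at most $1/2$.

**Step 1: the marginal term.** Take $\delta=n^{-1/(2+\kappa_U)}$ and the targets $F_0+\lambda\phi_\omega\otimes\beta_k$. The $k$-th mode is

$$a_k=\cos\vartheta\,\alpha_k+\sin\vartheta\,\phi_\omega,\tag{10}$$

with $\tan\vartheta=\lambda/t_k$. Since $\vartheta\le\pi/4$, any two such modes have nonnegative inner product. Their squared distance is thus $4\sin^2\vartheta\operatorname{Ham}(\omega,\omega')/p$.

Neighboring sign vectors give $\operatorname{TV}^2\le n\lambda^2/p\le c^2$. Lemma 3 yields a lower bound of order $\lambda^2\asymp n^{-2/(2+\kappa_U)}$.

**Step 2: the mixed term.** Take $\delta=n^{-2/(4+\kappa_U+\kappa_V)}$ and the targets

$$F_0+\lambda(\alpha_k+\phi_\omega)\otimes\psi_\xi ,$$

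and let $\mathbb P_\omega$ average over $\xi$. The unit function $\psi_\xi$ is orthogonal to every $\beta_j$. Hence $TT^*$ changes only on the span of $\alpha_k,\phi_\omega$, where its matrix is

$$\begin{pmatrix}t_k^2+\lambda^2&\lambda^2\\ \lambda^2&\lambda^2\end{pmatrix}.$$

So (10) holds for every $\xi$, now with $\tan2\vartheta=2\lambda^2/t_k^2$.

To compare sign vectors that differ at $i$, apply Lemma 4 with $x'=\lambda\phi_i$ and $x=\lambda(\alpha_k+\sum_{i'\ne i}\omega_{i'}\phi_{i'})$. It gives

$$\operatorname{TV}^2\le\frac{4n^2\lambda^4}{pq}\le4c^4 .$$

Lemma 3 yields a lower bound of order $\lambda^4\asymp n^{-8/(4+\kappa_U+\kappa_V)}$.

The remaining steps use Lemma 3 with a single sign.

**Step 3: the parametric gap term.** Take $\delta=n^{-1/2}$ and the targets $F_0\pm\lambda(\alpha_k\otimes\beta_{k+1}+\alpha_{k+1}\otimes\beta_k)$. The affected $2\times2$ block is symmetric and positive definite, with gap $2\sqrt{\gamma^2+\lambda^2}\ge\gamma$. The $k$-th mode is

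$$a_k=\cos\vartheta\,\alpha_k\pm\sin\vartheta\,\alpha_{k+1},\qquad0<\vartheta<\pi/4,\tag{11}$$

with $\tan2\vartheta=\lambda/\gamma$. The two modes are at distance $2\sin\vartheta\asymp\min(1,\lambda/\gamma)$, and $\operatorname{TV}^2\le2c^2$. This gives the lower bound $\min\{1,n^{-1}/\gamma^2\}$.

**Step 4: the nonparametric gap term.** Take $\delta=n^{-2/(4+\kappa_V)}$ and the targets $F_0+\lambda(\alpha_k\pm\alpha_{k+1})\otimes\psi_\xi$, averaged over $\xi$. Lemma 4 gives $\operatorname{TV}^2\le2n^2\lambda^4/q\le2c^4$. The affected block of $TT^*$ is

$$\begin{pmatrix}t_k^2+\lambda^2&\pm\lambda^2\\ \pm\lambda^2&t_{k+1}^2+\lambda^2\end{pmatrix}.$$

Its eigenvalues differ by at least $2\gamma(t_k+t_{k+1})$, while $\sigma_k+\sigma_{k+1}\le2(t_k+t_{k+1})$. Hence $h_k\ge\gamma$.

Formula (11) holds with $\tan2\vartheta=\lambda^2/(\gamma(t_k+t_{k+1}))$, and

$$\sigma_kb_k=T^*a_k=t_k\cos\vartheta\,\beta_k\pm t_{k+1}\sin\vartheta\,\beta_{k+1}+\lambda(\cos\vartheta+\sin\vartheta)\psi_\xi .$$

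Here $\sigma_k$ depends on neither the sign nor $\xi$. The two values of $a_k$ are at distance $2\sin\vartheta\asymp\min(1,\lambda^2/\gamma)$. The components along $\beta_k,\beta_{k+1}$ show that the values of $b_k$ under the two signs are also at distance $\gtrsim\sin\vartheta$, whatever the values of $\xi$.

Both $a_k$ and $b_k$ therefore have risk $\gtrsim\min\{1,n^{-8/(4+\kappa_V)}/\gamma^2\}$. Exchanging the two inputs gives the same bound for both modes with $\kappa_U$, and hence with $\kappa$.

Steps 1 to 4 together prove the claim for $a_k$. The claim for $b_k$ follows by symmetry.

**Step 5: the spectrum.** The targets $F_0$ and $F_0+cn^{-1/2}\alpha_k\otimes\beta_k$ give the lower bound $n^{-1}$.

Next take $\delta=n^{-2/(4+\kappa_V)}$ and the targets $F_0+\lambda(\alpha'\pm\alpha'')\otimes\psi_\xi$, averaged over $\xi$. Lemma 4 gives $\operatorname{TV}^2\le2c^4$. With the plus sign, $\sigma_k^2=t_k^2+2\lambda^2$. With the minus sign, $\alpha'-\alpha''$ is orthogonal to every $\alpha_j$, so $\sigma_k=t_k$.

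The risk is therefore $\gtrsim\lambda^4\asymp n^{-8/(4+\kappa_V)}$. Exchanging the inputs gives the same bound with $\kappa_U$ and completes the proof. ∎
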